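\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\MM}{\mathsf M}
\newcommand{\uu}{\mathsf u}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
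\renewcommand{\hat}{\widehat}

\begin{document}
\title{\Large Identification-Robust Testing in Functional Errors-in-Variables Regression without Auxiliary Variables: Finite-Sample Level for All Stationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the slope function in a functional linear regression whose regressor is measured with error, when no instrument is available. We assume that the latent regressor, the measurement error and the equation error are mutually independent sequences, each with unrestricted serial dependence, and that the observed sequence is strictly stationary. Under these two assumptions we construct a test that keeps its level at every sample size, with no moment, mixing, ergodicity or identification condition. For weakly mixing data, the test is consistent against every slope that is not observationally equivalent to the true one, so no test with the same guarantee detects more. Under a standard short-memory condition, it also detects deviations that vanish more slowly than $T^{-1/2}$, in every direction in which a mixed higher-order cumulant of the latent regressor is nonzero. Weak mixing cannot be relaxed to ergodicity, and stationarity cannot be dropped. The critical values are very conservative. The results determine what can be tested and do not provide a procedure for small samples.
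\end{abstract}

\section{Introduction}

Curves and distributions that enter a regression are seldom observed exactly. They are smoothed from discrete records or estimated from samples, and the resulting error makes the observed regressor endogenous. We study the functional linear model
\begin{equation}\label{model}
y_t=\langle \xi_t,\theta\rangle+\varepsilon_t,\qquad X_t=\xi_t+e_t,
\end{equation}
where the latent regressor $\xi_t$, the measurement error $e_t$ and the slope $\theta$ belong to a Hilbert space $\mathcal H$. Only $(X_t,y_t)$, $t=1,\ldots,T$, is observed.

The usual remedy is an auxiliary variable $Z_t$ that is uncorrelated with the composite error $\varepsilon_t-\langle e_t,\theta\rangle$ \citep{FVB,CGQ,SS}. \citet{Seo} showed that a functional Anderson--Rubin test of $H_0:\theta=\theta_0$ has correct asymptotic size however weak $Z_t$ is. This removes the injectivity and spectral conditions of estimator-based inference, but three restrictions remain. A valid $Z_t$ must be found. In practice it is a lag of $X_t$, which requires the measurement error to be serially uncorrelated, at least beyond a known lag \citep{CGQ,NS}. Next, the critical value rests on moment and weak-dependence conditions that are themselves hard to verify. Finally, the test misses all deviations in the kernel of the cross-covariance operator $C_{XZ}$, whether or not the data could reveal them.

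We show that all three restrictions can be removed when the errors are classical, that is, when $\{\xi_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are mutually independent. There are three results.

First, Theorem~\ref{thm1} gives a test whose rejection probability under $H_0$ is at most $\alpha$ for every $T$ and every strictly stationary observed sequence. If the data are weakly mixing, a qualitative condition that involves no rate, the test eventually rejects every slope that cannot generate their law. The remaining slopes cannot be detected by any test with the same level guarantee. Second, Theorems~\ref{thm2} and~\ref{thm3} show that this guarantee does not cost the parametric rate. For short-memory data, an augmented test detects deviations $\kappa_T\psi/\sqrt T\to0$ with $\kappa_T\to\infty$ arbitrarily slowly, provided that a mixed cumulant in the direction $\psi$ is nonzero. For a Gaussian regressor with random volatility, injective covariance and a nonzero slope, every direction qualifies. Third, Proposition~\ref{proplim} shows that no such test exists if weak mixing is replaced by ergodicity, if stationarity is dropped, or if independence is replaced by an instrumental moment condition.

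That independence can identify a slope without instruments is classical. See \citet{Geary} and \citet{Reiersol}, \citet{EW} and \citet{BM} for several regressors, and \citet{AD} and \citet{Tugnait} for time series. For independent curves, \citet{CP} use smoothness of the signal and bandedness of the error covariance instead. This literature concerns identification and asymptotic estimation. Finite-sample tests under stationarity alone are available for the independence of two \emph{observed} sequences, by shifting one against the other \citep{Harris,YZ}. They cover $\theta_0=0$. For $\theta_0\ne0$, the residual $y_t-\langle X_t,\theta_0\rangle$ shares $e_t$ with $X_t$ and $\varepsilon_t$ with $y_t$, so there is no independent pair to shift. The general criterion of \citet{Ryabko12}, for finite alphabets, needs a null hypothesis that contains the ergodic components of its members, and ours does not. We know of no earlier test with the properties in Theorem~\ref{thm1}, even for a scalar regressor.

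The proofs combine two facts. Conditioning each latent sequence on its own event preserves independence, although it destroys stationarity. Stationarity of the observed sequence limits how much such conditioning can change, and the limit can be read from the sample periodogram. We choose the conditioning events by energy-increment and density-increment arguments taken from combinatorics.

Two limitations should be stated. Independence is stronger than the orthogonality condition of \citet{Seo}. It excludes feedback and simultaneity, so the two settings are not nested. Also, our constants are far too large for samples of ordinary size, and the first statistic involves a nonconvex minimization. We therefore report no simulations.

Section~\ref{secmodel} sets out the model and the testing problem. Section~\ref{sectest} constructs the tests, Section~\ref{seclim} examines the need for the conditions, and Section~\ref{secext} gives extensions. Section~\ref{secconc} concludes. Proofs are in the Supplement.

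\section{Functional linear model with measurement error}\label{secmodel}

Let $\mathcal H=L^2[0,1]$ and $\HH=\mathcal H\times\mathbb R$. We write $W_t=(X_t,y_t)\in\HH$, and $P$ denotes the law of $\{W_t\}_{t\ge1}$ on $\HH^{\mathbb N}$. We fix a countable dense set $\mathcal H_0\subset\mathcal H$ that is closed under rational linear combinations, and let $\HH_0$ be its product with the rationals. The imaginary unit is $\ii$, and $0/0=0$.

\subsection{Model formulation}

\begin{assumption}\label{ass1}
(i) Equation \eqref{model} holds, and the sequences $\{\xi_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are mutually independent. (ii) $\{W_t\}$ is strictly stationary.
\end{assumption}

Part (ii) holds if each latent sequence is stationary, but this is not required. The errors need not be centered, so an intercept is absorbed in $\varepsilon_t$. Under part (i), $W_t=U_{1t}+U_{2t}+U_{3t}$ for the independent sequences
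\begin{equation}\label{comp}
U_{1t}=(\xi_t,\langle\xi_t,\theta\rangle),\qquad U_{2t}=(e_t,0),\qquad U_{3t}=(0,\varepsilon_t).
\end{equation}

\begin{definition}
For $\vartheta\in\mathcal H$, let $\mathcal P(\vartheta)$ be the set of all laws on $\HH^{\mathbb N}$, stationary or not, that satisfy Assumption~\ref{ass1}(i) with slope $\vartheta$. The identified set is $\Theta(P)=\{\vartheta:P\in\mathcal P(\vartheta)\}$.
\end{definition}

Two notions of weak dependence are used, and only for power. A stationary $P$ is \emph{weakly mixing} if, for every bounded measurable $g$, the sequence $g_t=g(W_t,W_{t+1},\ldots)$ satisfies
\[
\frac1H\sum_{h=0}^{H-1}|\Cov(g_1,g_{1+h})|\to0\qquad\text{as }H\to\infty.
\]
This implies ergodicity. It holds for strongly mixing sequences at any rate and for all time-invariant functions of i.i.d.\ sequences, including long-memory ones.

The sequence is \emph{$L^4$-$m$-approximable} \citep{HK} if $W_t=\mathfrak G(\zeta_t,\zeta_{t-1},\ldots)$ for i.i.d.\ $\zeta_t$, $\E\|W_t\|^4<\infty$ and $\sum_{m\ge1}(\E\|W_t-W_t^{(m)}\|^4)^{1/4}<\infty$. Here $W_t^{(m)}$ is obtained by replacing $\zeta_{t-m},\zeta_{t-m-1},\ldots$ with independent copies. \citet{Seo} uses a condition of this type for both size and power.

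\subsection{Testing hypotheses without an auxiliary variable}

We call a test of $H_0:\theta=\theta_0$ \emph{valid} at level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ for every $T$ and every stationary $P\in\mathcal P(\theta_0)$. If $P$ is stationary and $\theta_0\in\Theta(P)$, then $P$ is itself such a null law. A valid test can therefore have power only when $\theta_0\notin\Theta(P)$.

The main theorem needs no description of $\Theta(P)$. One implication of $H_0$ will, however, be used for local power. For $v=(x,a_2,a_3)\in\mathcal H\times\mathbb R^2$ and $A\subset\{1,2,3\}$, let
\[
V_{1t}=\langle X_t,x\rangle,\quad V_{2t}=a_2y_t,\quad V_{3t}=a_3(y_t-\langle X_t,\theta_0\rangle),\quad f_t^A=\exp\Big(\ii\sum_{k\in A}V_{kt}\Big),
\]
and $\phi_A=\E f_t^A$. For a family $c=(c_A)$ of complex numbers, put
\[
\rho(c)=c_{123}\,c_1c_2c_3-c_{12}\,c_{13}\,c_{23}.
\]
Say that $c$ \emph{ignores} $k$ if $c_\emptyset=1$ and $c_A=c_{A\setminus\{k\}}$ for all $A$. In that case the two products in $\rho(c)$ coincide. Under $H_0$, $V_{1t}$ does not involve $\varepsilon_t$, $V_{2t}$ does not involve $e_t$, and $V_{3t}$ does not involve $\xi_t$. By independence, $\phi$ is then a product of three families that each ignore one index, and so
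\begin{equation}\label{ident}
\rho(\phi)=0\qquad\text{for every }v.
\end{equation}
This functional equation is of the kind used by \citet{Reiersol}. Differentiating it gives cumulant conditions of the kind introduced by \citet{Geary}.

\begin{definition}\label{defcum}
A direction $\psi\in\mathcal H$ is cumulant-detectable if, for some $x\in\mathcal H$ and some integer $k\ge1$, we have $\E\|\xi_1\|^{k+2}<\infty$ and
\[
\cum\big(\langle\xi_1,\theta\rangle,\langle\xi_1,\psi\rangle,\underbrace{\langle\xi_1,x\rangle,\ldots,\langle\xi_1,x\rangle}_{k\text{ times}}\big)\ne0 .
\]
\end{definition}

\begin{proposition}\label{propid}
Suppose that Assumption~\ref{ass1} holds and $\psi$ is cumulant-detectable. Then $\theta-\tau\psi\notin\Theta(P)$ for every $\tau\ne0$.
\end{proposition}

\begin{remark}[Random volatility]\label{remsv}
Let $\xi_1=\sigma G$, where $G$ is centered Gaussian with injective covariance $C$, $\sigma$ is independent of $G$, and $0<\Var(\sigma^2)<\infty$. The cumulant with $k=2$ equals
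\[
\Var(\sigma^2)\{\langle C\theta,\psi\rangle\langle Cx,x\rangle+2\langle C\theta,x\rangle\langle C\psi,x\rangle\}.
\]
Let $\theta,\psi\ne0$. This is nonzero at $x=\theta$ if $\langle C\theta,\psi\rangle\neq0$, and at $x=\theta+\psi$ otherwise. Hence every nonzero direction is cumulant-detectable and $\Theta(P)=\{\theta\}$. This includes designs with a serially uncorrelated $\xi_t$ and an autocorrelated $e_t$, in which lags of $X_t$ are of no use as instruments.
\end{remark}

\section{Identification-robust tests}\label{sectest}

Let $T\ge4$, $n=\lfloor T/4\rfloor$ and $\MM=\{n+1,\ldots,2n\}$. A bar denotes an average over $t\in\MM$. The observations on either side of $\MM$ serve to calibrate the tests.

\subsection{A test that detects every slope outside the identified set}

Consider the functions
\[
g(w_1,w_2,\ldots)=\exp\Big(-q\sum_{s=1}^m\|w_s-z_s\|^2\Big),
\]
where $m\ge1$, $q>0$ is rational and $z_1,\ldots,z_m\in\HH_0$. Enumerate them as $g_1,g_2,\ldots$, with parameters $(m_j,q_j,z^{j})$ and $m_j\le j$. For $t\le3n$ and $j\le n$, the variable $F_{t,j}=g_j(W_t,W_{t+1},\ldots)$ can be computed from the sample. The test statistic is the distance from the sample averages to the null model,
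\begin{equation}\label{stat}
\hat D(\theta_0)=\inf_{Q\in\mathcal P(\theta_0)}\sum_{j=1}^n2^{-j}\Big|\bar F_j-\int g_j\,dQ\Big|.
\end{equation}
In place of a long-run covariance estimate we use the largest periodogram ordinate,
\[
\hat I=\sup_{\omega}\sum_{j=1}^n2^{-j}\Big|\frac1n\sum_{t=1}^{3n}(F_{t,j}-\bar F_j)\ee^{\ii t\omega}\Big|^2,
\]
and we set
\begin{equation}\label{crit}
\hat q=2\inf_{k\ge1}\;k(k+1)\max\Big\{12\cdot2^{-k},\ \big(8^{4^k}\hat I\,\big)^{1/2}\Big\}.
\end{equation}
The infimum is over integers. The quantity $\hat q$ does not depend on $\theta_0$. It tends to zero with $\hat I$, though only at a logarithmic rate.

\begin{theorem}\label{thm1}
Let $\{W_t\}$ be strictly stationary with law $P$, and let $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\theta_0\in\Theta(P)$, and in particular if Assumption~\ref{ass1} and $H_0$ hold, then
\[
\PP\{\hat D(\theta_0)>\hat q/\alpha\}\le\alpha\qquad\text{for every }T\ge4 .
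\]
\item If $\theta_0\notin\Theta(P)$ and $P$ is weakly mixing, then almost surely $\hat D(\theta_0)>\hat q/\alpha$ for all large $T$.
\end{enumerate}
\end{theorem}

For weakly mixing data, the test thus detects exactly the slopes that some valid test can detect. It uses every consequence of independence, whether in autocovariances, in higher cumulants or elsewhere, and the user need not know which of them is informative.

Part (i) is the main difficulty. The set $\mathcal P(\theta_0)$ contains every point mass, so its closed convex hull is the set of all laws. No moment inequality can separate it from an alternative. Moreover, the averages $\bar F_j$ under a null law may converge to those of a law outside $\mathcal P(\theta_0)$; Section~\ref{seclim} gives an example. The theorem shows that this can happen only when the sample displays a periodicity.

The proof conditions each latent sequence on finitely many events, chosen so that linear statistics of $F$ are close to their conditional means. At each date, the conditional mean of $F_{t,\cdot}$ comes from a law in $\mathcal P(\theta_0)$. Either these means are nearly constant in $t$, and then $\hat D(\theta_0)$ is small, or the data are correlated with one of finitely many deterministic sequences. By stationarity, the second case is unlikely unless $\hat I$ is large.

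\begin{corollary}[Composite hypotheses and confidence sets]\label{cor1}
Suppose that Assumption~\ref{ass1} holds, and let $\Theta_0\subset\mathcal H$.
\begin{enumerate}[(i)]
\item The test of $\theta\in\Theta_0$ that rejects when $\inf_{\vartheta\in\Theta_0}\hat D(\vartheta)>\hat q/\alpha$ has level $\alpha$. If $P$ is weakly mixing and $\Theta_0$ is compact and disjoint from $\Theta(P)$, it rejects for all large $T$ almost surely.
\item If $\theta\in\Theta_0$, the set $\{\vartheta\in\Theta_0:\hat D(\vartheta)\le\hat q/\alpha\}$ contains $\theta$ with probability at least $1-\alpha$. If $P$ is weakly mixing and $\Theta_0$ is compact, then almost surely this set eventually lies in any given open neighborhood of $\Theta(P)$.
\end{enumerate}
\end{corollary}

For example, $\Theta_0$ may consist of the slopes in a Sobolev ball that vanish on a given interval. The rest of the slope is then an infinite-dimensional nuisance parameter, and it need not be identified.

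\subsection{Local power}

The logarithmic critical value \eqref{crit} gives no power against local alternatives. We therefore add a test of \eqref{ident}. For a given $v$, let $\hat\phi_A=n^{-1}\sum_{t\in\MM}f_t^A$ and
\[
\hat\eta=\max_A\frac1n\sum_{t=1}^{3n}|f_t^A-1|^2,\qquad
\hat\sigma=\max_A\frac1n\bigg(\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{t=1}^{3n}(f_t^A-\hat\phi_A)\ee^{\ii t\omega}\Big|^4d\omega\bigg)^{1/2}.
\]
The first quantity is small when $v$ is small relative to the scale of the data. The second is, up to normalization, the Euclidean norm of the sample autocovariances at all lags. It needs no kernel or bandwidth.

\begin{theorem}\label{thm2}
There is an absolute constant $K\geq1$ with the following property. If $\{W_t\}$ is strictly stationary and $\theta_0\in\Theta(P)$, then for all $T\ge4$, $v$, $b>0$ and $\delta\in(0,1/2]$,
\begin{equation}\label{event}
\PP\big\{\hat\eta\le\delta^K,\ \ \hat\sigma\le b,\ \ \sqrt n\,|\rho(\hat\phi)|>b\,\delta^{-K}\big\}\le\delta .
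\end{equation}
\end{theorem}

Let $v_1,v_2,\ldots$ list the triples $(x,a,1)$ with $x\in\mathcal H_0$ and $a$ rational, each infinitely often, and put $\delta_j=\alpha2^{-j-1}$. The \emph{combined test} rejects if $\hat D(\theta_0)>2\hat q/\alpha$, or if for some $j$ the event in \eqref{event} occurs with $(v,b,\delta)=(\delta_j^Kv_j,\,j,\,\delta_j)$. Since $|\rho(\hat\phi)|\le2$, only finitely many $j$ need to be examined.

\begin{theorem}\label{thm3}
Suppose that Assumption~\ref{ass1} holds.
\begin{enumerate}[(i)]
\item The combined test is valid at level $\alpha$. If $P$ is weakly mixing and $\theta_0\notin\Theta(P)$, it rejects for all large $T$ almost surely.
\item Let $\{W_t\}$ be $L^4$-$m$-approximable and let $\psi$ be cumulant-detectable. Keep the law of the data fixed and test $\theta_0=\theta-\kappa_T\psi/\sqrt T$, where $\kappa_T\to\infty$ and $\kappa_T=o(\sqrt T)$. Then the combined test rejects with probability tending to one.
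\end{enumerate}
\end{theorem}

In Remark~\ref{remsv}, part (ii) applies in every direction as soon as the data are $L^4$-$m$-approximable.

\begin{remark}[The rate cannot be improved in general]
Let the latent sequences be stationary, with $\varepsilon_t$ i.i.d.\ $N(0,1)$ and $\E\|\xi_1\|^2<\infty$. Replacing $\theta$ by $\theta_0$ gives a stationary null law. By conditioning on $\{\xi_t\}$, the Kullback--Leibler divergence between the two samples is at most $\kappa_T^2\E\langle\xi_1,\psi\rangle^2/2$. If $\kappa_T\to0$, every valid test therefore has power at most $\alpha+o(1)$.
\end{remark}

\section{The need for the conditions}\label{seclim}

\begin{proposition}\label{proplim}
Fix $\theta_0\in\mathcal H$ and $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item There are ergodic laws $P_a$, $a\in[0,2\pi)$, that satisfy Assumption~\ref{ass1} and $\theta_0\notin\Theta(P_a)$, such that the power of every valid test, averaged over $a$, is at most $\alpha$ for all $T$. In particular, no valid test is consistent against all of them.
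\item A test with level $\alpha$ under every law in $\mathcal P(\theta_0)$, stationary or not, has power at most $\alpha$ against every law.
\item Suppose that a test based on $(X_t,y_t,Z_t)$ has level $\alpha$ under every stationary square-integrable law with $\Cov(Z_t,y_t-\langle X_t,\theta_0\rangle)=0$. Then it has power at most $\alpha$ against every stationary square-integrable law.
\end{enumerate}
\end{proposition}

Part (i) uses irrational rotations, as \citet{Ryabko17} does for independence testing. Part (iii) is an argument in the style of \citet{BS}. It explains why a test that relies only on an instrumental moment condition needs regularity assumptions beyond stationarity.

\section{Extensions}\label{secext}

The proof of Theorem~\ref{thm1} uses only the additive structure \eqref{comp}.

\begin{proposition}\label{propext}
Let a separable Hilbert space $\HH$ be the sum of closed subspaces $\mathbb S_1,\ldots,\mathbb S_p$. Let $\mathcal P$ be the set of laws of sums of $p$ independent sequences with values in these subspaces. Then Theorem~\ref{thm1} holds for the hypothesis $P\in\mathcal P$, with $\mathcal P$ in place of $\mathcal P(\theta_0)$ in \eqref{stat} and with $4p$ and $2^p$ in place of $12$ and $8$ in \eqref{crit}.
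\end{proposition}

This covers function-valued responses and repeated measurements. It also covers monthly data that are stationary from year to year: stack the twelve months of each year, and absorb seasonal dummies in $\varepsilon_t$.

An auxiliary variable can be used when there is one. Suppose that $\{(\xi_t,Z_t)\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are independent. Take $W_t=(X_t,y_t,Z_t)$ and $\mathbb S_1=\{(x,\langle x,\theta_0\rangle,z)\}$, and give the two error subspaces a zero last coordinate. Under the null, $Z_t$ is independent of $y_t-\langle X_t,\theta_0\rangle$. For weakly mixing square-integrable data, the test is therefore consistent whenever $C_{XZ}(\theta-\theta_0)\ne0$, which is the condition of \citet{Seo}. It is also consistent against those deviations in $\ker C_{XZ}$ that the law of the data rules out.

\section{Conclusion}\label{secconc}

With classical measurement error and stationary data, hypotheses on a functional slope can be tested at a guaranteed level without an instrument and without conditions on moments, memory or identification. Such conditions matter only for power. Under weak mixing, the detectable slopes are exactly those outside the identified set. Under short memory, cumulant-detectable directions are detected at the parametric rate. Finding critical values of usable size with the same guarantee remains open.

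\appendix
\section*{Supplement}
\section{Mathematical appendix}

\subsection{Useful lemmas}

The first lemma is an expectation form of the shift bound of \citet{Harris}. We apply it to functions of $\{W_t\}$, which has a two-sided stationary extension in law.

\begin{lemma}\label{lemshift}
If $\{G_k\}_{k\in\mathbb Z}$ is nonnegative and strictly stationary, then $\E[G_0/\sum_{|k|\le n}G_k]\le1/n$. In particular, if $\sum_{|k|\le n}G_k\le c$ on an event $B$, then $\E[G_0\one_B]\le c/n$.
\end{lemma}
\begin{proof}
For $0\le s\le n$, the window $\{k:|k-s|\le n\}$ contains $\{0,\ldots,n\}$. Hence the $n+1$ ratios $G_s/\sum_{|k-s|\le n}G_k$ sum to at most one. They all have the same expectation.
\end{proof}

The next lemma is the energy-increment argument of \citet{FK}. Conditioning in order to remove correlations is also used by \citet{RT}.

\begin{lemma}\label{lemreg}
Let $a$ be a random element of the unit ball of a separable real Hilbert space, and let $r\ge1$ be an integer. There is a $\sigma$-field $\mathcal G\subset\sigma(a)$ with at most $2^r$ atoms such that
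\[
\E|\langle a-\E[a|\mathcal G],h\rangle|\le r^{-1/2}
\]
for every $\mathcal G$-measurable $h$ with $\|h\|\le1$.
\end{lemma}
\begin{proof}
Start from the trivial $\sigma$-field. If the bound fails for some $h$, put $\zeta=\langle a-\E[a|\mathcal G],h\rangle$, and let $\mathcal G'$ be generated by $\mathcal G$ and $\{\zeta>0\}$. Then
\[
r^{-1/2}<\E|\zeta|=\E\big|\E[\zeta|\mathcal G']\big|\le\E\big\|\E[a|\mathcal G']-\E[a|\mathcal G]\big\|.
\]
By orthogonality, passing to $\mathcal G'$ raises $\E\|\E[a|\mathcal G]\|^2\in[0,1]$ by more than $1/r$. It at most doubles the number of atoms. The procedure therefore stops within $r$ steps.
\end{proof}

For laws $P,Q$ on $\HH^{\mathbb N}$, let $d(P,Q)=\sum_{j\ge1}2^{-j}|\int g_j\,dP-\int g_j\,dQ|$.

\begin{lemma}\label{lemclosed}
If $\vartheta_k\to\vartheta$, $Q_k\in\mathcal P(\vartheta_k)$ and $d(P,Q_k)\to0$, then $P\in\mathcal P(\vartheta)$.
\end{lemma}
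\begin{proof}
Fix $m$. The span of the $g_j$ with $m_j=m$ is an algebra of bounded continuous functions on $\HH^m$. It strongly separates points: if $g_j$ is centered within $\epsilon/4$ of $w$, then $g_j(w)-g_j(w')$ is bounded away from zero on $\{\|w'-w\|\ge\epsilon\}$. Such an algebra is convergence determining \citep[Theorem~3.4.5(b)]{EK}. Hence all finite-dimensional marginals of $Q_k$ converge weakly to those of $P$, and $Q_k$ converges weakly to $P$.

In a Polish abelian group, the factors of a tight sequence of convolutions become tight after suitable translations \citep[Chapter~III, Theorem~2.2]{Par}. Translate the first two components of $Q_k$ in this way, and translate the third so that the sum is unchanged. The third is then tight as well. Along a subsequence, the components converge in law to independent sequences $U_1,U_2,U_3$ whose sum has law $P$.

The difference of two independent copies of a component is unaffected by translation. By the continuous mapping theorem, the difference of two independent copies of $U_\ell$ therefore takes values in the $\ell$th of the subspaces $\{(x,\langle x,\vartheta\rangle)\}$, $\mathcal H\times\{0\}$ and $\{0\}\times\mathbb R$. By Fubini's theorem, the same holds for $U_\ell-c_\ell$ with some deterministic sequence $c_\ell$. The subspaces sum to $\HH$, so $c_1+c_2+c_3$ can be redistributed among them. Thus $P\in\mathcal P(\vartheta)$.
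\end{proof}

\begin{lemma}\label{lempoin}
There is an absolute constant $\gamma\in(0,1/4]$ with the following property. Let $\QQ=\QQ_1\otimes\QQ_2\otimes\QQ_3$ and $\nu$ be probability measures with $\nu(B)\le\QQ(B)^{1-\gamma}$ for all measurable rectangles $B=B_1\times B_2\times B_3$. Let $z_0\in\mathbb C$, and for $\ell=1,2,3$ let $z_\ell$ be a bounded complex function of the $\ell$th coordinate with $\E_\QQ z_\ell=0$. Then
\[
\sum_{\ell=0}^3\E_\QQ|z_\ell|^2\le11\,\E_\nu|z_0+z_1+z_2+z_3|^2.
\]
\end{lemma}
\begin{proof}
It suffices to treat real $z_\ell$. The marginals of $\nu$ satisfy
\[
\nu_\ell(B_\ell^c)\le(1-\QQ_\ell(B_\ell))^{1-\gamma}\le1-(1-\gamma)\QQ_\ell(B_\ell),
\]
so $\nu_\ell\ge(1-\gamma)\QQ_\ell$. Let $B$ and $B'$ be events that depend on two different coordinates, and put $p=\nu(B)\nu(B')$ and $\Delta=\nu(B\cap B')-p$. Then $\nu(B\cap B')\le(1-\gamma)^{-2}p^{1-\gamma}$. Consequently $|\Delta|\le2p^{3/4}$ and
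\[
\Delta\le\epsilon_\gamma:=\max_{0\le p\le1}\{(1-\gamma)^{-2}p^{1-\gamma}-p\}.
\]
Complementing either event changes the sign of $\Delta$, so $|\Delta|\le\epsilon_\gamma$. Note that $\epsilon_\gamma\to0$ as $\gamma\to0$.

Let $z$ and $z'$ be functions of different coordinates, standardized under $\nu$. By Hoeffding's identity, their covariance is the integral over $(s,s')$ of $\Delta$ for the events $\{z>s\}$ and $\{z'>s'\}$. Take complements at negative thresholds and apply Chebyshev's inequality. This gives
\[
|\Cov_\nu(z,z')|\le\iint\min\big\{\epsilon_\gamma,\ 2(1\wedge|s|^{-3/2})(1\wedge|s'|^{-3/2})\big\}\,ds\,ds'.
\]
By dominated convergence, we can fix $\gamma$ so that the right side is at most $1/4$. With $Z=z_0+\cdots+z_3$, we obtain
\[
\Var_\nu Z\ge\frac12\sum_{\ell=1}^3\Var_\nu z_\ell\ge\frac38\sum_{\ell=1}^3\big\{\E_\QQ z_\ell^2+(\E_\nu z_\ell)^2\big\},
\]
where the last step uses $\nu_\ell\ge\frac34\QQ_\ell$. Finally, $z_0^2\le4(\E_\nu Z)^2+4\sum_{\ell=1}^3(\E_\nu z_\ell)^2$. The left side of the claim is thus at most $4(\E_\nu Z)^2+\frac{32}3\Var_\nu Z$.
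\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{propid}]
Take $x$ and $k$ from Definition~\ref{defcum}. For $a=(a_1,a_2,a_3)$ near zero, let
\[
\Lambda(a)=\log\E\exp\big(\ii\langle\xi_1,a_1x+a_2\theta+a_3\psi\rangle\big),\qquad L(a)=\sum_{A}(-1)^{|A|+1}\Lambda(a^A),
\]
where $a^A$ sets the coordinates outside $A$ to zero. The function $L$ is of class $C^{k+2}$ and vanishes when $a_3=0$. Only the term $A=\{1,2,3\}$ depends on all three coordinates, so
\begin{equation}\label{deriv}
\partial_1^k\partial_2\partial_3L(0)=\partial_1^k\partial_2\partial_3\Lambda(0)\ne0 .
\end{equation}
Let $\theta_0=\theta-\tau\psi$ and $v=(a_1x,a_2,a_3)$. If $a$ is small enough, then $|\phi_A|\ge1/2$ for all $A$, uniformly over bounded $\tau$. The factors of $\phi$ that come from $\varepsilon_1$ and $e_1$ still ignore the indices $1$ and $2$, respectively. Hence
\begin{equation}\label{defect}
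\rho(\phi)=\phi_{12}\,\phi_{13}\,\phi_{23}\,\{\exp L(a_1,a_2,\tau a_3)-1\}.
\end{equation}
By \eqref{deriv}, $L$ takes small nonzero values arbitrarily near the origin. So \eqref{ident} fails when $\tau\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(i)]
Realize $W=U_1+U_2+U_3$ as in \eqref{comp}, with slope $\theta_0$.

\smallskip
\noindent\textbf{1. Product form.}
Let $\mathsf G$ be an isonormal Gaussian process on $\ell^2(\mathbb N;\HH)$, defined on an auxiliary standard probability space with expectation $\E'$. Finite blocks are padded with zeros. Consider the complex functions of $t\in\MM$, $j\le n$ and the auxiliary point, with the real inner product
\[
\langle h,h'\rangle=\operatorname{Re}\frac1n\sum_{t\in\MM}\sum_{j=1}^n2^{-j}\,\E'\big[h_{t,j}(h'_{t,j})^*\big],
\]
where $*$ denotes complex conjugation. Define random elements of this space by
\[
a_{\ell,t,j}=\exp\big\{\ii\sqrt{2q_j}\,\mathsf G(U_{\ell t},\ldots,U_{\ell,t+m_j-1})\big\},\qquad\ell=1,2,3,
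\]
with $z^j$ subtracted from the block when $\ell=1$. Each $a_\ell$ is a continuous function of $U_\ell$, has modulus one pointwise and satisfies $\|a_\ell\|\le1$. By linearity of $\mathsf G$, we have $F_{t,j}=\E'[a_{1,t,j}a_{2,t,j}a_{3,t,j}]$. Hence $\langle F,h\rangle=\langle a_1a_2a_3,h\rangle$ for every real array $h=(h_{t,j})$ that does not depend on the auxiliary point.

\smallskip
\noindent\textbf{2. Conditioning.}
Fix $r$. Apply Lemma~\ref{lemreg} to each $a_\ell$ to obtain $\mathcal G_\ell$, and let $\mathcal G=\mathcal G_1\vee\mathcal G_2\vee\mathcal G_3$. It has at most $8^r$ atoms. Put $\mu_\ell=\E[a_\ell|\mathcal G_\ell]$, which has modulus at most one pointwise, and $\mu=\E[F|\mathcal G]$. By independence, $\mu=\E'[\mu_1\mu_2\mu_3]$. For a $\mathcal G$-measurable real array $h$ with $\|h\|\le1$,
\[
\langle F-\mu,h\rangle=\langle a_1-\mu_1,ha_2^*a_3^*\rangle+\langle a_2-\mu_2,h\mu_1^*a_3^*\rangle+\langle a_3-\mu_3,h\mu_1^*\mu_2^*\rangle .
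\]
In the $\ell$th term, condition on the two sequences other than $U_\ell$. The second argument is then $\mathcal G_\ell$-measurable and has norm at most one. Therefore
\begin{equation}\label{weak}
\E|\langle F-\mu,h\rangle|\le3r^{-1/2}.
\end{equation}

\smallskip
\noindent\textbf{3. Distance to the null model.}
Given an atom of $\mathcal G$, the three sequences are still independent. For each $t$, the conditional law of $(W_t,W_{t+1},\ldots)$ thus belongs to $\mathcal P(\theta_0)$, and it gives $g_j$ the mean $\mu_{t,j}$. Use this law in \eqref{stat} and average over $t\in\MM$. By the triangle and Cauchy--Schwarz inequalities,
\[
\hat D(\theta_0)\le\sum_{j=1}^n2^{-j}|\bar F_j-\bar\mu_j|+\|\mu-\bar\mu\|.
\]
Apply \eqref{weak} with $h_{t,j'}=2^{j/2}\one\{j'=j\}$. It shows that the first sum has expectation at most $3r^{-1/2}\sum_j2^{-j/2}\le9r^{-1/2}$. For the second term, let $h=(\mu-\bar\mu)/\|\mu-\bar\mu\|$. Then
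\[
\|\mu-\bar\mu\|=\langle\mu,h\rangle=\langle\mu-F,h\rangle+\langle F,h\rangle .
\]
The array $h$ takes values in a deterministic set $\mathcal A_r$ of at most $8^r$ arrays, each with $\|h\|\le1$ and $\sum_{t\in\MM}h_{t,j}=0$. Using \eqref{weak} once more, we find a variable $Y_r\ge0$ such that
\begin{equation}\label{split}
\hat D(\theta_0)\le Y_r+Y_r',\qquad \E Y_r\le12r^{-1/2},\qquad Y_r'=\max_{h\in\mathcal A_r}|\langle F,h\rangle|.
\end{equation}

\smallskip
\noindent\textbf{4. Stationarity.}
Fix $h\in\mathcal A_r$ and let $G_k=\langle F_{\cdot+k,\cdot},h\rangle^2$, a stationary sequence. Because $h$ sums to zero over $t$, for $|k|\le n$ we may replace $F_{t,j}$ in $G_k$ by $(F_{t,j}-\bar F_j)\one\{1\le t\le3n\}$. After this replacement, extend the sum over $k$ to $\mathbb Z$. Parseval's identity and the Cauchy--Schwarz inequality in $j$ give
\[
\sum_{|k|\le n}G_k\le\hat I\cdot\frac1{2\pi}\int_{-\pi}^\pi\sum_{j=1}^n2^{-j}\Big|\sum_{t\in\MM}h_{t,j}\ee^{\ii t\omega}\Big|^2d\omega\le n\hat I.
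\]
By Lemma~\ref{lemshift}, $\E[\langle F,h\rangle^2/\hat I]\le1$. Summing over $\mathcal A_r$ yields $\E[Y_r'/(8^r\hat I)^{1/2}]\le1$.

\smallskip
\noindent\textbf{5. Choice of $r$.}
Let
\[
V=\frac12\sum_{k\ge1}\frac1{k(k+1)}\bigg(\frac{Y_{4^k}}{12\cdot2^{-k}}+\frac{Y'_{4^k}}{(8^{4^k}\hat I)^{1/2}}\bigg).
\]
Then $\E V\le1$, and \eqref{split} gives $\hat D(\theta_0)\le V\hat q$ almost surely. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm1}(ii) and Corollary~\ref{cor1}]
Let $P$ be weakly mixing. Fix $j$ and put $x_t=F_{t,j}-\E F_{t,j}$. Van der Corput's inequality states that, for $H\le N$,
\[
\sup_\omega\Big|\frac1N\sum_{t=1}^Nx_t\ee^{\ii t\omega}\Big|^2\le\frac{2(N+H)}{NH}\sum_{h=0}^{H-1}\Big|\frac1N\sum_{t=1}^{N-h}x_tx_{t+h}\Big|.
\]
By the ergodic theorem, the right side converges almost surely to $2H^{-1}\sum_{h<H}|\E x_1x_{1+h}|$. This tends to zero as $H\to\infty$, so the left side tends to zero almost surely. (This is the uniform Wiener--Wintner theorem; see \citealp{Bourgain}.) Also $\bar F_j\to\E F_{1,j}$ almost surely. The $j$th term of $\hat I$ is at most $9\cdot2^{-j}$. Hence $\hat I\to0$ and $\hat q\to0$ almost surely.

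Let $D(\vartheta)=\inf_{Q\in\mathcal P(\vartheta)}d(P,Q)$. Almost surely,
\[
\sup_{\vartheta}|\hat D(\vartheta)-D(\vartheta)|\le\sum_{j=1}^n2^{-j}|\bar F_j-\E F_{1,j}|+2^{-n}\to0 .
\]
By Lemma~\ref{lemclosed}, $D$ is bounded away from zero on every compact set that is disjoint from $\Theta(P)$. Apply this to $\{\theta_0\}$, to $\Theta_0$, and to $\Theta_0$ minus an open neighborhood of $\Theta(P)$. This proves the three convergence statements. The level and coverage statements follow from Theorem~\ref{thm1}(i) with $\theta_0=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\gamma$ be as in Lemma~\ref{lempoin} and put $\beta=8+8/\gamma$. Below, $C$ denotes absolute constants that do not depend on $K$. Take $\PP$ to be the product of the laws of $U_1,U_2,U_3$, and write a sample point as $\uu=(\uu_1,\uu_2,\uu_3)$. We have $f_t^A=a^A_{1t}a^A_{2t}a^A_{3t}$, where $a^A_{\ell t}$ has modulus one and depends only on $\uu_\ell$. Each family $(a^A_{\ell t})_A$ ignores an index that depends only on $\ell$.

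Let $E$ be the event in \eqref{event}. We suppose that $\PP(E)>\delta$ and derive a contradiction when $K$ is large. We drop the superscript $A$ until Step~5.

\smallskip
\noindent\textbf{1. A rectangle on which $f_t$ is close to one.}
Let $\uu$ and $\uu'$ be independent. By three applications of the Cauchy--Schwarz inequality, as for the box norms of \citet{Gowers}, all eight points formed from their coordinates lie in $E$ with probability at least $\delta^8$. Fix $\uu'\in E$ for which the conditional probability is at least $\delta^8$. Let $R_\ell$ be the set of $\uu_\ell$ such that $\uu'$ stays in $E$ when its $\ell$th coordinate is replaced by $\uu_\ell$. Then $R=R_1\times R_2\times R_3$ satisfies $\PP(E\cap R)\ge\delta^8$.

The product form gives
\[
f_t(\uu)=f_t(\uu_1,\uu_2',\uu_3')\,f_t(\uu_1',\uu_2,\uu_3')\,f_t(\uu_1',\uu_2',\uu_3)\,f_t(\uu')^{-2}.
\]
For $\uu\in R$, all points on the right lie in $E$, where $\hat\eta\le\delta^K$. Hence $\sum_{t=1}^{3n}|f_t-1|^2\le25n\delta^K$ on $R$. Lemma~\ref{lemshift} with $G_k=|f_{t+k}-1|^2$ yields
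\begin{equation}\label{near}
\E[|f_t-1|^2\one_R]\le25\delta^K\qquad\text{for every }t\in\MM .
\end{equation}

\smallskip
\noindent\textbf{2. Reweighting.}
We use a density increment to make $E$ well spread; compare \citet{KLM}. Maximize
\[
J(g)=\E[g\one_E]/(\E g)^{1-\gamma}
\]
over $g(\uu)=g^1(\uu_1)g^2(\uu_2)g^3(\uu_3)$ with $0\le g^\ell\le\one_{R_\ell}$ and $\E g>0$. We have $J(\one_R)\ge\delta^8$ and $J(g)\le(\E g)^\gamma$, so we may restrict to $\E g\ge\delta^{8/\gamma}$. A maximizing sequence has a subsequence whose three factors converge weakly in $L^2$. Their products then converge weakly too, so a maximizer $g$ exists.

Let $\QQ$ be the product probability with density $g/\E g$, and let $\nu=\QQ(\cdot\,|E)$. Since $\QQ(E)=J(g)(\E g)^{-\gamma}$,
\begin{equation}\label{dom}
\QQ(E)\ge\delta^8,\qquad\QQ\le\delta^{-8/\gamma}\one_R\PP,\qquad\nu\le\delta^{-8}\QQ,\qquad\nu\le\delta^{-\beta}\one_E\PP .
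\end{equation}
For a rectangle $B$, the inequality $J(g\one_B)\le J(g)$ reads $\nu(B)\le\QQ(B)^{1-\gamma}$. So Lemma~\ref{lempoin} applies.

\smallskip
\noindent\textbf{3. Second moments of the observed sequence.}
Regard $f=(f_t)_{t\in\MM}$ as a vector, and let $\Pi$ be the projection that subtracts the average. Put $N=\E[\one_E(\Pi f)(\Pi f)^*]$, where $*$ is the conjugate transpose. This matrix is positive semidefinite and annihilates constant vectors. Let $G_k=f_{\cdot+k}^*Nf_{\cdot+k}$, so that $\|N\|_\HS^2=\E[G_0\one_E]$.

For $|k|\le n$, we may replace $f_t$ in $G_k$ by $\tilde f_t=(f_t-\hat\phi)\one\{1\le t\le3n\}$. Let $\Gamma(h)=\sum_s\tilde f_s^*\tilde f_{s+h}$. By Parseval's identity, $\sum_h|\Gamma(h)|^2\le n^2\hat\sigma^2$. Extending the sum over $k$ to $\mathbb Z$, we obtain on $E$ that
\[
\sum_{|k|\le n}G_k\le\sum_{t,t'\in\MM}N_{tt'}\,\Gamma(t'-t)\le\|N\|_\HS\,n^{3/2}\,b .
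\]
Lemma~\ref{lemshift} now gives
\begin{equation}\label{obs}
\|N\|_\HS\le b\sqrt n .
\end{equation}

\smallskip
\noindent\textbf{4. Second moments of the latent sequences.}
Put $\eta_0=25\delta^{K-8/\gamma}$, which is at most $1/2$ for large $K$. By \eqref{near} and \eqref{dom}, $\E_\QQ|f_t-1|^2\le\eta_0$ for $t\in\MM$. Therefore $|\E_\QQ a_{\ell t}|\ge|\E_\QQ f_t|\ge1-\eta_0/2$. Define
\[
c_{0t}=\E_\QQ f_t,\qquad c_{\ell t}=a_{\ell t}/\E_\QQ a_{\ell t}\quad(\ell=1,2,3).
\]
Then $f_t=c_{0t}c_{1t}c_{2t}c_{3t}$. The four sequences are independent under $\QQ$, and they satisfy $|c_{\ell t}|\le2$ and $\E_\QQ|c_{\ell t}-1|^2\le2\eta_0$. For $\ell=0,\ldots,3$, let
\[
d_\ell=\Pi c_\ell,\qquad\Sigma_\ell=\E_\QQ[d_\ell d_\ell^*],\qquad\lambda=\max_\ell\|\Sigma_\ell\|_\HS .
\]
The vector $d_0$ is deterministic, and $\E_\QQ d_\ell=0$ for $\ell\ge1$. Telescoping gives
\[
f_t-\prod_{\ell=0}^3\bar c_\ell=\sum_{\ell=0}^3d_{\ell t}\,p_{\ell t},\qquad p_{\ell t}=\prod_{l<\ell}\bar c_l\prod_{l>\ell}c_{lt}.
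\]
Under $\QQ$, $p_\ell$ is independent of $d_\ell$, and $\E_\QQ|p_{\ell t}-1|^2\le C\eta_0$. Let $r_{\ell t}=d_{\ell t}(p_{\ell t}-1)$. The matrix $\E_\QQ[r_\ell r_\ell^*]$ is the entrywise product of $\Sigma_\ell$ and a matrix whose entries are bounded by $C\eta_0$. Its Hilbert--Schmidt norm is thus at most $C\eta_0\lambda$.

We have $\sum_\ell d_\ell=\Pi f-\sum_\ell\Pi r_\ell$. Apply Lemma~\ref{lempoin} to $z_\ell=h^*d_\ell$ for each vector $h$, and use \eqref{dom}. In the positive semidefinite order,
\[
\sum_{\ell=0}^3\Sigma_\ell\preceq C\delta^{-\beta}N+C\delta^{-8}\sum_{\ell=0}^3\Pi\,\E_\QQ[r_\ell r_\ell^*]\,\Pi .
\]
The Hilbert--Schmidt norm is monotone on positive semidefinite matrices. With \eqref{obs}, this gives $\lambda\le C\delta^{-\beta}b\sqrt n+C\delta^{-8}\eta_0\lambda$. Since $\delta\le1/2$, we have $C\delta^{-8}\eta_0\le1/2$ for large $K$. Hence, for every $A$,
\begin{equation}\label{lat}
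\lambda\le\lambda_0:=C\delta^{-\beta}b\sqrt n .
\end{equation}

\smallskip
\noindent\textbf{5. The sample averages factorize.}
Expand $f_t=\prod_\ell(\bar c_\ell+d_{\ell t})$ and average over $\MM$. Terms with a single factor $d_{\ell t}$ vanish. If $S\subset\{0,1,2,3\}$ has at least two elements, then independence and the Cauchy--Schwarz inequality give
\[
\E_\QQ\Big|\frac1n\sum_{t\in\MM}\prod_{\ell\in S}d_{\ell t}\Big|^2=\frac1{n^2}\sum_{t,t'\in\MM}\prod_{\ell\in S}(\Sigma_\ell)_{tt'}\le\frac{C\lambda_0^2}{n^2},
\]
because the entries of each $\Sigma_\ell$ are bounded. Let $\tilde\phi_A=\prod_{\ell=0}^3\bar c^A_\ell$. The polynomial $\rho$ is Lipschitz on bounded sets, so $\E_\QQ|\rho(\hat\phi)-\rho(\tilde\phi)|\le C\lambda_0/n$.

For $\ell\ge1$, the family $(\bar c_\ell^A)_A$ ignores one index. It contributes the same bounded factor to both products in $\rho(\tilde\phi)$, so $|\rho(\tilde\phi)|\le C|\rho((\bar c_0^A)_A)|$. Since $\QQ$ is a product measure, the argument for \eqref{ident} shows that $\rho((c^A_{0t})_A)=0$ for each $t$. Expand this polynomial around $(\bar c^A_0)_A$ and average over $\MM$. The linear terms vanish, so
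\[
|\rho((\bar c_0^A)_A)|\le\frac Cn\max_A\sum_{t\in\MM}|d^A_{0t}|^2=\frac Cn\max_A\|\Sigma_0^A\|_\HS\le\frac{C\lambda_0}n .
\]
Together with \eqref{lat}, these bounds give $\sqrt n\,\E_\QQ|\rho(\hat\phi)|\le C\delta^{-\beta}b$. On the other hand, the definition of $E$ and $\QQ(E)\ge\delta^8$ give $\sqrt n\,\E_\QQ|\rho(\hat\phi)|\ge\delta^{8-K}b$. As $\delta\le1/2$, this is a contradiction once $K$ exceeds an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Part (i) follows from Theorems~\ref{thm1} and~\ref{thm2}, because $\sum_j\delta_j=\alpha/2$.

For part (ii), the cumulant in Definition~\ref{defcum} is continuous in $x$, so we may take $x\in\mathcal H_0$. By \eqref{deriv}, the function $(a_1,a_2)\mapsto\partial_3L(a_1,a_2,0)$, which is of class $C^{k+1}$, has a nonzero Taylor polynomial of order $k+1$ at zero. Choose rationals $a_1,a_2$ at which the lowest nonzero homogeneous part of that polynomial does not vanish. Then $\partial_3L(sa_1,sa_2,0)\ne0$ for all small $s>0$.

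Fix a large $j$ with $v_j=(a_1x,a_2,1)$, and let $s=\delta_j^K$, $v=sv_j$ and $\tau_T=\kappa_T/\sqrt T$. By \eqref{defect},
\[
\rho(\phi)=\phi_{12}\,\phi_{13}\,\phi_{23}\,\{s\tau_T\,\partial_3L(sa_1,sa_2,0)+o(\tau_T)\}.
\]
Hence $\sqrt n|\rho(\phi)|\to\infty$.

Each $f_t^A$ equals $\exp(\ii s\langle w,W_t\rangle)$ for some $w$ with $\|w\|\le C_0$, where $C_0$ does not depend on $j$ or $T$. By the ergodic theorem, $\limsup_T\hat\eta\le3s^2C_0^2\E\|W_1\|^2$ almost surely. This is below $s=\delta_j^K$ if $j$ is large.

Let $\mathcal F_t=\sigma(\zeta_t,\zeta_{t-1},\ldots)$. Since $W_t^{(m)}$ is independent of $\mathcal F_{t-m}$, the $L^4$ norm of $\E[f_t^A|\mathcal F_{t-m}]-\phi_A$ is at most $C_0(\E\|W_t-W_t^{(m)}\|^4)^{1/4}$. So $f_t^A-\phi_A$ is the sum over $m\ge0$ of the martingale differences $\E[f_t^A|\mathcal F_{t-m}]-\E[f_t^A|\mathcal F_{t-m-1}]$, whose $L^4$ norms are summable. Burkholder's inequality, applied for each $m$, gives
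\[
\E\Big|\sum_{t=1}^N(f_t^A-\phi_A)\ee^{\ii t\omega}\Big|^4\le C_1N^2,
\]
with $C_1$ free of $N$, $\omega$, $j$ and $T$. It follows that $\rho(\hat\phi)-\rho(\phi)=O_p(n^{-1/2})$, and that $\E\hat\sigma^2\le C_2$ with $C_2$ free of $j$ and $T$. The lower limit of the rejection probability is therefore at least $1-C_2/j^2$. The triple $(a_1x,a_2,1)$ occurs infinitely often in the list, so $j$ may be taken arbitrarily large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proplim}]
(i) Take orthonormal $x,x'$ orthogonal to $\theta_0$, and independent uniform angles $\zeta,\zeta'$. Let
\[
X_t=x\cos(t+\zeta)+x'\sin(t+\zeta),\qquad y_t=\cos(t+\zeta').
\]
This law is stationary and belongs to $\mathcal P(\theta_0)$, with $\xi_t=0$. It is the average over $a$ of the conditional laws $P_a$ given $\zeta-\zeta'=a$ modulo $2\pi$. This proves the bound on average power, and Fatou's lemma rules out consistency against all $P_a$.

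Each $P_a$ is ergodic, being generated by an irrational rotation. Under $P_a$ we have $y_t=\langle X_t,\theta_a\rangle$ with $\theta_a=x\cos a+x'\sin a$, so Assumption~\ref{ass1} holds with zero errors. For $v=s(\theta_a,1,1)$, all three $V_{kt}$ equal $sy_t$. Thus $\rho(\phi)=J_0(3s)J_0(s)^3-J_0(2s)^3$, where $J_0$ is the Bessel function. This is nonzero when $3s$ is the first positive zero of $J_0$. Hence $\theta_0\notin\Theta(P_a)$.

(ii) Every point mass belongs to $\mathcal P(\theta_0)$. So the test rejects with probability at most $\alpha$ at every sample point.

(iii) Start from any stationary square-integrable law. Multiply the whole sequence $\{Z_t\}$ by an independent variable that equals $1$ with probability $1-\epsilon$ and $-(1-\epsilon)/\epsilon$ otherwise. The multiplier has mean zero, so the new law satisfies the covariance condition. The power against the original law is therefore at most $\alpha/(1-\epsilon)$. Let $\epsilon\to0$.
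\end{proof}

\begin{proof}[Proof of Proposition~\ref{propext}]
Repeat the proof of Theorem~\ref{thm1} with $p$ factors, taking for $\HH_0$ any countable dense subset of $\HH$ that is closed under rational linear combinations. The bound in \eqref{weak} becomes $pr^{-1/2}$, that in \eqref{split} becomes $4pr^{-1/2}$, and $\mathcal G$ has at most $2^{pr}$ atoms. For fixed subspaces, Lemma~\ref{lemclosed} uses only that they are closed and sum to $\HH$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Deistler(1984)]{AD} Anderson, B. D. O. and M. Deistler (1984). Identifiability in dynamic errors-in-variables models. \emph{Journal of Time Series Analysis} 5, 1--13.

\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

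\bibitem[Ben-Moshe(2021)]{BM} Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. \emph{Econometric Theory} 37, 633--663.

\bibitem[Bourgain(1990)]{Bourgain} Bourgain, J. (1990). Double recurrence and almost sure convergence. \emph{Journal f\"ur die reine und angewandte Mathematik} 404, 140--161.

\bibitem[Chakraborty and Panaretos(2017)]{CP} Chakraborty, A. and V. M. Panaretos (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

\bibitem[Chen et~al.(2022)]{CGQ} Chen, C., S. Guo and X. Qiao (2022). Functional linear regression: Dependence and error contamination. \emph{Journal of Business \& Economic Statistics} 40, 444--457.

\bibitem[Erickson and Whited(2002)]{EW} Erickson, T. and T. M. Whited (2002). Two-step GMM estimation of the errors-in-variables model using high-order moments. \emph{Econometric Theory} 18, 776--799.

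\bibitem[Ethier and Kurtz(1986)]{EK} Ethier, S. N. and T. G. Kurtz (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Florens and Van~Bellegem(2015)]{FVB} Florens, J.-P. and S. Van Bellegem (2015). Instrumental variable estimation in functional linear models. \emph{Journal of Econometrics} 186, 465--476.

\bibitem[Frieze and Kannan(1999)]{FK} Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.

\bibitem[Geary(1942)]{Geary} Geary, R. C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy, Section A} 47, 63--76.

\bibitem[Gowers(2006)]{Gowers} Gowers, W. T. (2006). Quasirandomness, counting and regularity for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing} 15, 143--184.

\bibitem[Harris(2020)]{Harris} Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

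\bibitem[H\"ormann and Kokoszka(2010)]{HK} H\"ormann, S. and P. Kokoszka (2010). Weakly dependent functional data. \emph{Annals of Statistics} 38, 1845--1884.

\bibitem[Kelley et~al.(2024)]{KLM} Kelley, Z., S. Lovett and R. Meka (2024). Explicit separations between randomized and deterministic for number-on-forehead communication. \emph{Proceedings of the 56th ACM Symposium on Theory of Computing}.

\bibitem[Nam and Seo(2025)]{NS} Nam, K. and W.-K. Seo (2025). Functional regression with nonstationarity and error contamination: Application to the economic impact of climate change. arXiv:2509.08591.

\bibitem[Parthasarathy(1967)]{Par} Parthasarathy, K. R. (1967). \emph{Probability Measures on Metric Spaces}. Academic Press.

\bibitem[Raghavendra and Tan(2012)]{RT} Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms}.

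\bibitem[Reiers{\o}l(1950)]{Reiersol} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

\bibitem[Ryabko(2012)]{Ryabko12} Ryabko, D. (2012). Testing composite hypotheses about discrete ergodic processes. \emph{TEST} 21, 317--329.

\bibitem[Ryabko(2017)]{Ryabko17} Ryabko, D. (2017). Independence clustering (without a matrix). \emph{Advances in Neural Information Processing Systems} 30.

\bibitem[Seo(2026)]{Seo} Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

\bibitem[Seong and Seo(2025)]{SS} Seong, D. and W.-K. Seo (2025). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. \emph{Econometric Theory} 41, 1248--1283.

\bibitem[Tugnait(1992)]{Tugnait} Tugnait, J. K. (1992). Stochastic system identification with noisy input using cumulant statistics. \emph{IEEE Transactions on Automatic Control} 37, 476--485.

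\bibitem[Yao and Zhou(2026)]{YZ} Yao, S. and Y. Zhou (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

\end{thebibliography}
\end{document}
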